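\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rd}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{Sharp exponential convergence for the recursive distributional
equations of the mean-field TSP and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field minimum weight $d$-factor problem, which covers matching
($d=1$) and the traveling salesman problem ($d=2$), leads to a
\emph{recursive distributional equation}. In pseudo-dimension $q=1$,
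Khandwawala proved that the iterates of the associated operator converge to
the solution, modulo shifts. We prove that for every $d\ge1$, every $q>0$ and
every initial distribution whose positive part has a finite $q$-th moment,
the iterates converge modulo shifts at an exponential rate, uniformly over all
quantiles. We identify the optimal rate $\rho(d,q)$ as the maximal correlation
of a reversible Markov kernel, and we find the leading term of the error. For
$q\ge1$ and a deterministic initial condition, the error after $k$ steps is of
exact order $\rho(d,q)^k$. For $q=1$ we show that $\rho(1,1)=1/2$, that
$\rho(d,1)<1/2$ when $d\ge2$, and that
$\rho(d,1)\sim\sqrt{8/(\pi d)}\,(e/4)^{d/2}$ as $d\to\infty$.
\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60E05; secondary 60C05, 68Q87.

\noindent\emph{Keywords:} belief propagation, matching, mean-field,
pseudo-dimension, rate of convergence, recursive distributional equation,
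traveling salesman problem.

\section{Introduction}

This paper is about the speed at which iteration solves the recursive
distributional equations (RDEs) of mean-field combinatorial optimization. The
iterates of the operator defining such an equation are the laws of the
successive messages of belief propagation (BP) on the limiting tree. For the
family of $d$-factor problems, we determine the exponential rate at which these
laws approach the solution, modulo shifts, and the shape of the error.

The minimum weight $d$-factor problem asks for the lightest spanning
$d$-regular subgraph of a complete (or complete bipartite) graph with i.i.d.\
edge-weights. The case $d=1$ is perfect matching, and the case $d=2$ gives the
RDE of the traveling salesman problem (TSP); see \cite{MP,Fri}. The weights have
\emph{pseudo-dimension} $q>0$ if their distribution function behaves like $z^q$
as $z\downarrow0$. Exponential weights have $q=1$. Put
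\[
 \Lambda(z)=z_+^q,\qquad \lambda(z)=qz^{q-1}\mathbf 1_{\{z>0\}} .
\]
After rescaling, the graph converges locally to the Poisson weighted infinite
tree, in which the weights $\xi_1,\xi_2,\dots$ of the edges from a vertex to its
children form a Poisson process of intensity $\lambda$. The cavity recursion on
this tree gives the RDE
\begin{equation}\label{eq:rde}
 X\stackrel{\mathrm D}{=}\operatorname{min}^{(d)}_j(\xi_j-X_j).
\end{equation}
Here $\min^{(d)}$ selects the $d$-th smallest term, and the $X_j$ are copies of
$X$, independent of each other and of the $\xi_j$. For $d=q=1$ the solution is
the logistic distribution \cite{Ald}. We refer to \cite{AB} for background.

Let $\cD$ be the set of complementary cdfs $F(x)=\Pr(Z>x)$ of real random
variables $Z$ with $\E Z_+^q<\infty$. If the $X_j$ have complementary cdf
$F\in\cD$, the number of points $\xi_j-X_j$ in $(-\infty,x]$ is Poisson with
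mean
\[
 IF(x)=\E\Lambda(x+Z)=\int_\R\lambda(x+t)F(t)\rd t .
\]
The right-hand side of \eqref{eq:rde} therefore has complementary cdf
\begin{equation}\label{eq:T}
 TF=P(IF),\qquad\text{where}\quad P(s)=e^{-s}\sum_{i=0}^{d-1}\frac{s^i}{i!}.
\end{equation}
The moment condition cannot be weakened, since $IF\equiv\infty$ when it fails.

Shifting $F$ to the right shifts $TF$ to the left by the same amount, so the
iterates of $T$ can only converge modulo an alternating shift. Salez and Shah
\cite{SS} proved such convergence for $d=q=1$. Parisi and W\"astlund \cite{PW}
proved existence and uniqueness of the solution for $d=2$, $q=1$. The closest
result to ours is that of Khandwawala \cite[Theorem~1]{Kha}: for $q=1$ and every
$d$, the map $T$ has a unique fixed point $F_*$, and for each $F\in\cD$ there is
a real $\gamma$ such that $T^kF(x)-F_*(x-(-1)^k\gamma)\to0$ for all $x$. That
proof goes through a compactness argument and gives no rate.

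In other pseudo-dimensions, W\"astlund \cite{Was} ($q\ge1$) and Larsson
\cite{Lar} ($q<1$) analyzed a truncated matching equation. Salez \cite{Sal}
proved existence and uniqueness for the untruncated equation when $d=1$, $q>1$,
and asked about $q<1$. On the way to proving endogeny for $q>1$ and all $d$,
Kleptsyn and Triestino \cite{KT} showed that the translates of a solution attract
a class of initial laws; this too is formulated without a rate. Our subject is
the rate. We need existence and uniqueness for all $d$ and $q$, so we include
proofs of these as well.

We will see that $T$ has exactly one fixed point $F_*\in\cD$, and that it has a
continuous positive density $f$. From now on $X$ denotes a random variable with
this density. The \emph{shift function} of $F\in\cD$ is
\[
 h_F(x)=\inf\{y:F(y)\le F_*(x)\}-x ,
\]
so that $X+h_F(X)$ has complementary cdf $F$. Define a Markov kernel $K$ and a
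probability measure $\nu$ on $\R$ by
\[
 Kh(x)=\frac{\E[\lambda(x+X)h(X)]}{\E\lambda(x+X)},\qquad
 \nu(\rd x)\propto f(x)\,\E\lambda(x+X)\rd x .
\]
Then $K$ is symmetric for the inner product $\ip{\cdot}{\cdot}$ of $L^2(\nu)$.
Let $\rho=\rho(d,q)$ be the norm of $K$ on the mean-zero functions in
$L^2(\nu)$. Equivalently, $\rho$ is the maximal correlation of a pair with
density proportional to $\lambda(x+y)f(x)f(y)$. Let $\cE$ be the space of
bounded Borel functions $\varphi$ with $K^2\varphi=\rho^2\varphi$. We write
$\|\cdot\|$ for the supremum norm. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $q>0$. The map $T$ has a unique fixed point $F_*$ in $\cD$. We
have $0<\rho<1$, and $\cE$ is a nonzero finite-dimensional space of continuous
functions. There is $\rho'<\rho$, depending only on $d$ and $q$, such that for
every $F\in\cD$ there exist $\gamma\in\R$ and $\varphi\in\cE$ with
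\begin{equation}\label{eq:main}
 \bigl\|h_{T^kF}-(-1)^k\gamma-(-K)^k\varphi\bigr\|=O\bigl((\rho')^k\bigr).
\end{equation}
Moreover, there is $C=C(F,d,q)$ such that for all $k\ge4$ and $x\in\R$,
\begin{equation}\label{eq:sandwich}
 F_*\bigl(x-(-1)^k\gamma+C\rho^k\bigr)\le T^kF(x)\le
 F_*\bigl(x-(-1)^k\gamma-C\rho^k\bigr).
\end{equation}
The error $\Delta_k=\sup_x|T^kF(x)-F_*(x-(-1)^k\gamma)|$ is $O(\rho^k)$. It is
$\Theta(\rho^k)$ whenever $\varphi\ne0$, and this occurs for some $F\in\cD$.
\end{theorem}

For $q\ge1$ the shape of the leading term does not depend on $F$. The term is
also nonzero for the usual initialization of BP, in which all messages are $0$.

\begin{theorem}\label{thm:mono}
Let $d\ge1$ and $q\ge1$. Then $\cE$ is spanned by a nondecreasing function
$\psi$ with $K\psi=-\rho\psi$, so that $(-K)^k\varphi=\beta\rho^k\psi$ in
\eqref{eq:main} for some real $\beta$. If $h_F$ is monotone and not constant, in
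particular if $F$ corresponds to a point mass, then $\beta\ne0$.
\end{theorem}

In the setting of \cite{Kha} we can say how large $\rho$ is.

\begin{theorem}\label{thm:one}
Let $q=1$. For $d=1$ we have $\rho=1/2$, and we may take $\psi=1/3-F_*$. For
$d\ge2$ we have $\rho<1/2$. As $d\to\infty$,
\[
 \rho(d,1)\sim\sqrt{\frac{8}{\pi d}}\,\Bigl(\frac e4\Bigr)^{d/2}.
\]
\end{theorem}

These theorems concern the laws of the BP messages. They make no assertion about
the convergence of the messages on a fixed realization of the tree.

We prove Theorem~\ref{thm:main} in the next section through a series of Lemmas.
The basic observation is that the shift function of $TF$ is exactly minus an
average of the shift function of $F$, with respect to a Markov kernel that
depends on $F$. After four steps the shift function is bounded
(Lemma~\ref{lem:tails}), and the product of two consecutive kernels then
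satisfies Doeblin's condition (Lemma~\ref{lem:doeblin}). This gives some
exponential rate. For the sharp rate we compare the product with $K^2$
(Lemma~\ref{lem:linear}). Both arguments use two steps because the kernels
degenerate at $-\infty$: one step carries a neighborhood of $-\infty$ to a
neighborhood of $+\infty$, from where the next step nearly forgets the starting
point.

The use of location-dependent shifts comes from \cite{SS,Kha}, and the transfer
of a bound on the shift from $+\infty$ to $-\infty$ appears in \cite{Kha} and
\cite[Lemma~1]{Sal}. For $d=q=1$, the eigenvalue problem for $-K$ was solved by
Parisi and Rati\'eville \cite[Appendix~A.1]{PR} in a replica computation of
finite size corrections; the eigenvalues are $(-1)^n/n$, $n\ge1$. We also borrow
from the theory of Sinkhorn's algorithm. On quantile functions, $T$ is an
alternating minimization of the kind used in regularized optimal transport. For
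Sinkhorn's algorithm, contraction of the oscillation is classical \cite{FL}, and
the local rate is governed by a second singular value, or maximal correlation
\cite{Kni,Pey}. For quadratic regularization, which resembles our case $q=1$,
linear convergence with bounded potentials is proved in \cite{GNR}. Here the
potentials are unbounded, and the kernel vanishes on a half-plane and is
singular when $q<1$; we do not use those results.

\section{Proof of Theorem~\ref{thm:main}}

We begin with notation. The letters $c,C$ denote positive constants that may
change from line to line and may depend on $d$ and $q$. Let $S,S'$ be
independent with density $g(s)=s^{d-1}e^{-s}/(d-1)!$ on $(0,\infty)$. Then
$\Pr(S>s)=P(s)$, $g\le1$ and $\E S=d$. For $F\in\cD$ put
\[
 a_F(s)=\inf\{x:F(x)\le P(s)\},\qquad s>0 .
\]
This function is nondecreasing, and $a_F(S)$ has complementary cdf $F$. The
function $IF$ is continuous, has limits $0$ at $-\infty$ and $\infty$ at
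$+\infty$, and is strictly increasing where it is positive. By \eqref{eq:T},
$a_{TF}(s)$ is the unique solution $x$ of
\begin{equation}\label{eq:quantile}
 IF(x)=\E\Lambda\bigl(x+a_F(S)\bigr)=s .
\end{equation}
In particular $a_{TF}$ is continuous and tends to $\infty$ at $\infty$.

\begin{lemma}\label{lem:tails}
The map $T$ sends $\cD$ into $\cD$. Let $F,\widetilde F\in\cD$.
\begin{enumerate}
\item[(a)] For $k\ge2$ and $x\ge1$, with constants depending on $F$ and $k$,
\[
 T^kF(x)+1-T^kF(-x)\le Ce^{-cx^q},\qquad IT^kF(x)=x^q\bigl(1+O(1/x)\bigr).
\]
\item[(b)] The function $a_{T^4F}-a_{T^4\widetilde F}$ is bounded on $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $x_0$ with $F(-x_0)\ge1/2$. Then $IF(x)\ge\Lambda(x-x_0)/2$, so
$TF(x)\le Ce^{-cx^q}$ for $x\ge0$, and $TF\in\cD$. Since $1-P(s)\le s$ and
$(z+x)^q\ge(z^q+x^q)/2$ for $z,x\ge0$,
\[
 1-T^2F(-x)\le\int_0^\infty\lambda(z)\,TF(z+x)\rd z\le Ce^{-cx^q}.
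\]
Applying these bounds to the iterates of $F$ gives the first part of (a). Next,
$|\Lambda(x+z)-x^q|$ is at most $Cx^{q-1}|z|$ if $|z|\le x/2$, and at most
$C|z|^q$ otherwise. Integrating in $z$ against the law $T^kF$ gives the second
part.

Write $a_k=a_{T^kF}$ and $\tilde a_k=a_{T^k\widetilde F}$. By (a) and
\eqref{eq:quantile}, for $k\ge3$ both functions equal $s^{1/q}+O(1)$ on
$[1,\infty)$. Let $M$ bound $|a_3-\tilde a_3|$ on $[1,\infty)$. If
$x+M+\max(a_3(1),\tilde a_3(1))\le0$, then
\[
 \E\Lambda(x-M+\tilde a_3(S))\le\E\Lambda(x+a_3(S))\le\E\Lambda(x+M+\tilde a_3(S)),
\]
because only the event $S>1$ contributes to these expectations. As $IT^3F$ is
everywhere positive, $a_4(s)\to-\infty$ when $s\to0$. For small $s$ we may thus
take $x=a_4(s)$, and we get $|a_4(s)-\tilde a_4(s)|\le M$. So $a_4-\tilde a_4$ is
bounded near $0$ and on $[1,\infty)$, and (b) follows by continuity.
\end{proof}

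Equation \eqref{eq:quantile} is the first-order condition of a convex problem,
and this produces a fixed point.

\begin{lemma}\label{lem:exist}
The map $T$ has a fixed point in $\cD$.
\end{lemma}

\begin{proof}
Let $\Phi(z)=z_+^{q+1}/(q+1)$ and $Y=SS'/d$. For nondecreasing
$a,b:(0,\infty)\to\R$, set
\[
 J(a,b)=\E[\Phi(Z)-YZ],\qquad Z=a(S)+b(S').
\]
Young's inequality gives
\begin{equation}\label{eq:young}
 \Phi(Z)-YZ\ge\tfrac12\Phi(Z)+Y|Z|-CY^{1+1/q}.
\end{equation}
So $J$ is well defined, possibly $+\infty$, and bounded below; also $J(0,0)=0$.
Take a minimizing sequence $(a_n,b_n)$. Adding opposite constants to $a_n$ and
$b_n$, we may assume $a_n(1)=0$. By \eqref{eq:young}, $\E[Y|Z_n|]$ is bounded. For
fixed $s,t$, monotonicity gives $|Z_n|\ge|a_n(s)+b_n(t)|$ on one of the events
$\{S\ge s,S'\ge t\}$ and $\{S\le s,S'\le t\}$. Hence $a_n(s)+b_n(t)$ is bounded
in $n$, and so are $b_n(t)$ and $a_n(s)$. Helly's selection theorem and Fatou's
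lemma give a minimizer $(a,b)$. Since $J$ is convex and symmetric,
$(\alpha,\alpha)$ is also a minimizer, where $\alpha=(a+b)/2$.

By \eqref{eq:young}, $\E\alpha(S)_+^{q+1}$ and $\E[S|\alpha(S)|]$ are finite. In
particular the complementary cdf $F$ of $\alpha(S)$ is in $\cD$. Integrating
first over $S$, we get
\[
 J(\alpha,b)=\E j(S',b(S'))-\E[S\alpha(S)],\qquad
 j(t,x)=\E\Phi(x+\alpha(S))-tx .
\]
As $\partial_xj(t,x)=IF(x)-t$, the unique minimizer of $j(t,\cdot)$ is
$a_{TF}(t)$. Minimality of $(\alpha,\alpha)$ forces $\alpha=a_{TF}$ almost
everywhere, so $F=TF$.
\end{proof}

Fix a fixed point $F_*$; its uniqueness is proved below. Let $\mu$ be the
corresponding law, let $X$ have law $\mu$, and put $G=IF_*$. Since $F_*=P(G)>0$,
the function $G$ is an increasing homeomorphism from $\R$ onto $(0,\infty)$. Its
inverse is $a_{F_*}$, and $G(X)$ has the law of $S$. Also
$h_F=(a_F-a_{F_*})\circ G$.

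For a signed measure, $\|\cdot\|_1$ is the total variation norm. We will use
that, for nonnegative functions $v,\tilde v$ with finite positive integrals,
\begin{equation}\label{eq:normalize}
 \Bigl\|\frac{v}{\int v}-\frac{\tilde v}{\int\tilde v}\Bigr\|_1
 \le\frac{2\|v-\tilde v\|_1}{\int v}.
\end{equation}

\begin{lemma}\label{lem:reg}
The function $G$ is continuously differentiable, with
$G'(x)=\E\lambda(x+X)>0$. The law $\mu$ has density $f=g(G)G'$, and
$f(x)\le Ce^{-c|x|^q}$. The map $x\mapsto K(x,\cdot)$ is continuous in total
variation. Furthermore,
\begin{align}
 \E|x+X|^{q-1}&\le C(1+|x|)^{q-1} &&\text{for }x\in\R,\label{eq:moment}\\
 c(1+|x|)^{q-1}\le G'(x)&\le C(1+|x|)^{q-1} &&\text{for }x\ge-1,\label{eq:Gprime}\\
 \|K(x,\cdot)-\mu\|_1&\le C/x &&\text{for }x\ge1.\label{eq:forget}
\end{align}
\end{lemma}

\begin{proof}
Write $G'(x)$ for $\E\lambda(x+X)$. By Tonelli's theorem,
$G(x)=\int_{-\infty}^xG'$. Hence $\mu$ has density $f=g(G)G'$, and
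\begin{equation}\label{eq:fbound}
 f(x)\le G'(x)=\int_0^\infty\lambda(z)f(z-x)\rd z .
\end{equation}
We claim that $G'$ grows at most polynomially. For $q\ge1$ this follows from
Lemma~\ref{lem:tails}(a). For $q<1$, let $z_0^q=1/2$ and
$Av(x)=\int_0^{z_0}\lambda(z)v(z-x)\rd z$. The positive operator $A$ has norm
$1/2$ on both $L^1$ and $L^\infty$, and $f\le G'\le Af+\lambda(z_0)$. Iteration
gives $f\le A^nf+2\lambda(z_0)$. Since $A^nf\to0$ in $L^1$, $f$ is essentially
bounded, and then $G'$ is bounded.

As $G(x)\sim x^q$, the claim gives $f(x)\le Ce^{-cx^q}$ for $x\ge0$, and
\eqref{eq:fbound} gives the bound for $x\le0$. This decay and the continuity of
translation in $L^1_{\mathrm{loc}}$ show that $x\mapsto\lambda(x+\cdot)f$ is
continuous into $L^1$. So $G'$ is continuous, it is positive because $F_*>0$,
and $K(x,\cdot)$ is continuous in total variation.

For $|x|\le1$, \eqref{eq:moment} follows from the bound on $f$. For $|x|\ge1$,
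the region $|y|>|x|/2$ contributes at most $Ce^{-c|x|^q}$ to
$\int(1+|x+y|^{q-1})f(y)\rd y$. On the remaining region,
$|x+y|^{q-1}=|x|^{q-1}(1+O(|y/x|))$. This proves \eqref{eq:moment}, and also
\[
 \int|\lambda(x+y)-\lambda(x)|f(y)\rd y\le C\lambda(x)/x\qquad\text{for }x\ge1 .
\]
Now \eqref{eq:Gprime} follows because $G'$ is continuous and positive, and
\eqref{eq:forget} follows from \eqref{eq:normalize}.
\end{proof}

We now transfer the dynamics to shift functions. If $h$ is a Borel function and
$X+h(X)$ has complementary cdf $F\in\cD$, put $Uh=h_{TF}$. In particular
$h_{TF}=Uh_F$. By \eqref{eq:quantile}, $Uh(x)$ is determined by
\begin{equation}\label{eq:U}
 \E\Lambda\bigl(x+X+Uh(x)+h(X)\bigr)=\E\Lambda(x+X).
\end{equation}
The map $U$ reverses order, $U0=0$, and $U(h+b)=Uh-b$ for constants $b$. Let
$\cB$ be the space of bounded Borel functions on $\R$, and write
$\osc h=\sup h-\inf h$. For $h\in\cB$ we get
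\begin{equation}\label{eq:nested}
 -\sup h\le Uh\le-\inf h .
\end{equation}

Suppose $\osc h\le M$. For $x,y\in\R$ put $z=x+y$ and $\zeta=Uh(x)+h(y)$, so that
$|\zeta|\le M$. Define
\[
 w_h(x,y)=\int_0^1\lambda(z+t\zeta)\rd t ,
\]
which satisfies $\zeta\,w_h(x,y)=\Lambda(z+\zeta)-\Lambda(z)$. For $z\ne0$,
\begin{equation}\label{eq:w}
 w_h(x,y)\le
 \begin{cases}q(|z|+M)^{q-1}&\text{if }q\ge1,\\ |z|^{q-1}&\text{if }q<1.\end{cases}
\end{equation}
To check the second case when $z>0$, note that $\Lambda(u)\le z^{q-1}u$ for
$u\ge z$, with the opposite inequality for $u\le z$. When $z<0$,
$\Lambda(z+\zeta)$ vanishes unless $\zeta>|z|$, and is then at most
$\zeta^q\le|z|^{q-1}\zeta$. By \eqref{eq:w} and \eqref{eq:moment},
\begin{equation}\label{eq:wint}
 0<\int w_h(x,y)f(y)\rd y\le C_M(1+|x|)^{q-1}.
\end{equation}
Let $K_h(x,\rd y)$ be the probability measure proportional to
$w_h(x,y)f(y)\rd y$. It is carried by $[-x-M,\infty)$, and $K_0=K$. Equation
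\eqref{eq:U} becomes the exact identity
\begin{equation}\label{eq:exact}
 Uh=-K_hh,\qquad\text{and hence}\qquad U^2h=K_{Uh}K_hh .
\end{equation}

\begin{lemma}\label{lem:doeblin}
Let $M>0$ and $\osc h\le M$.
\begin{enumerate}
\item[(a)] For $L\ge0$ there is $c_{L,M}\in(0,1)$ such that, for all $x\ge-L$,
the density of $K_h(x,\cdot)$ is at least $c_{L,M}$ on $[L+M+1,L+M+2]$.
\item[(b)] There is $\theta_M<1$ such that $\osc(K_{Uh}K_hv)\le\theta_M\osc v$ for
all $v\in\cB$. In particular $\osc U^2h\le\theta_M\osc h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x$ and $y$ as in (a), $z+t\zeta$ lies in $[x+L+1,x+L+2M+2]$. So $w_h(x,y)$
is at least a constant multiple of $(1+|x|)^{q-1}$. As $f$ is continuous and
positive, (a) follows from \eqref{eq:wint}.

For (b), take $L=M$ and $c_0=c_{M,M}$. By \eqref{eq:nested}, $\osc Uh\le M$. We
have $K_{Uh}(x,[0,\infty))\ge c_0$ for every $x$: for $x\ge-M$ this follows from
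(a), and for $x<-M$ the measure is carried by $[0,\infty)$. Using (a) again,
$K_{Uh}K_h(x,\cdot)$ has density at least $c_0^2$ on $[2M+1,2M+2]$, for every
$x\in\R$. Removing this common part gives (b) with $\theta_M=1-c_0^2$.
\end{proof}

Let $h\in\cB$. By \eqref{eq:nested}, the intervals
$[\inf(-1)^kU^kh,\sup(-1)^kU^kh]$ are nested. By Lemma~\ref{lem:doeblin} they
shrink to a point $\gamma(h)$. The functions $u_k=U^kh-(-1)^k\gamma(h)$ satisfy,
when $\osc h\le M$,
\begin{equation}\label{eq:crude}
 u_{k+1}=Uu_k,\qquad \|u_k\|\le\osc u_k\le\theta_M^{\lfloor k/2\rfloor}\osc h .
\end{equation}
This is already exponential convergence. To find the sharp rate, we first
describe the powers of $K$.

\begin{lemma}\label{lem:spec}
The operator $K^2$ is compact on $\cB$, and $0<\rho<1$. The space $\cE$ is
nonzero, finite-dimensional, and consists of continuous functions with
$\nu$-mean zero. If $\Pi$ is the orthogonal projection of $L^2(\nu)$ onto $\cE$,
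there is $\kappa\in(0,\rho)$ such that
\begin{equation}\label{eq:spec}
 \|K^nv-\nu(v)-K^n\Pi v\|\le C\kappa^n\osc v\qquad\text{for }v\in\cB,\ n\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}, $x\mapsto K^2(x,\cdot)$ is continuous in total variation
and tends to $\mu K$ as $x\to\infty$. Since $K(x,\cdot)$ is carried by
$[-x,\infty)$, \eqref{eq:forget} shows that $K^2(x,\cdot)$ tends to $\mu$ as
$x\to-\infty$. So $K^2$ maps the unit ball of $\cB$ to an equicontinuous family
on $[-\infty,\infty]$, and is compact.

Let $\cB_0=\{v\in\cB:\nu(v)=0\}$, and let $r$ be the spectral radius of $K$ on
this invariant subspace. On $\cB_0$ the oscillation is an equivalent norm, so
Lemma~\ref{lem:doeblin}(b) with $h=0$ gives $r<1$. By the Riesz--Schauder theory,
the nonzero spectrum consists of isolated eigenvalues of finite algebraic
multiplicity. Their generalized eigenfunctions lie in the range of $K$, so they
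are continuous. On continuous functions $\ip{\cdot}{\cdot}$ is positive definite
and $K$ is symmetric. Hence these eigenvalues are real and have no Jordan blocks.

It follows that $r\le\rho$. Conversely, if $v\in\cB_0$ has norm $1$ in
$L^2(\nu)$, the spectral theorem and Jensen's inequality give
\[
 \|Kv\|_{L^2(\nu)}\le\|K^nv\|_{L^2(\nu)}^{1/n}\le\|K^nv\|^{1/n}.
\]
Letting $n\to\infty$ gives $\rho\le r$. We have $\rho>0$ because the indicator
$v$ of $(-\infty,0)$ satisfies $\ip{v}{Kv}=0\ne\nu(v)^2$.

Thus $\cE$ is the spectral subspace of $\cB_0$ belonging to the eigenvalues of
largest modulus, and the rest of the spectrum has strictly smaller radius. The
spectral projection is the limit of $\rho^{-2n}K^{2n}$ on $\cB_0$. It is
therefore symmetric, and agrees with $\Pi$. This gives \eqref{eq:spec}.
\end{proof}

The next Lemma linearizes $U^2$ with an error that is uniform over $\R$.

\begin{lemma}\label{lem:linear}
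Let $\eta=\min(q,1/q)/4$. For all $h\in\cB$,
\[
 \|U^2h-K^2h\|\le C(\osc h)^{1+\eta}.
\]
For each fixed $x$, we also have $Uh(x)+Kh(x)=o(\osc h)$ as $\osc h\to0$.
\end{lemma}

\begin{proof}
Let $\delta=\osc h$. Both $U^2h$ and $K^2h$ take values in $[\inf h,\sup h]$, so
we may assume that $\delta$ is positive and small. Put
\[
 \epsilon=\delta^{1/2},\qquad \ell=\delta^{1/4},\qquad L=\ell^{-1/q},
\]
and note that $1/L\le\delta^\eta$. We first show that, whenever
$\osc v\le\delta$,
\begin{equation}\label{eq:onestep}
 \|K_v(x,\cdot)-K(x,\cdot)\|_1\le C\delta^\eta\qquad\text{for all }x\ge-L .
\end{equation}
Write $z=x+y$. If $z\ge\epsilon$, then
$|w_v(x,y)-\lambda(z)|\le C(\delta/z)\lambda(z)\le C\epsilon\lambda(z)$. If
$z\le-\epsilon$, both terms vanish. By \eqref{eq:w}, each term has integral at
most $C\epsilon^q$ over $|z|<\epsilon$. So \eqref{eq:normalize} gives
\begin{equation}\label{eq:ratio}
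 \|K_v(x,\cdot)-K(x,\cdot)\|_1\le C\epsilon+
 C\epsilon^q\,\frac{\sup_{|z|\le\epsilon}f(z-x)}{G'(x)} .
\end{equation}
For $x\ge0$ the fraction is bounded, by Lemma~\ref{lem:reg}. For $-L\le x\le0$,
consider the interval $[-x-\ell,-x+\ell]\subset[-1,L+1]$. By \eqref{eq:Gprime},
$G'$ varies on it by a bounded factor, and $G$ varies by at most $C\ell L^q=C$.
Since $\log g$ is Lipschitz on $[G(-1),\infty)$, the density $f=g(G)G'$ lies
between $cf(-x)$ and $Cf(-x)$ on this interval. Therefore
\[
 G'(x)\ge\int_0^\ell\lambda(z)f(z-x)\rd z\ge c\ell^qf(-x),
\]
and the fraction in \eqref{eq:ratio} is at most $C\ell^{-q}$. As
$(\epsilon/\ell)^q=\delta^{q/4}$, this proves \eqref{eq:onestep}. The second
assertion of the Lemma follows from \eqref{eq:exact}.

Now we compare $K_{Uh}K_h(x,\cdot)$ with $K^2(x,\cdot)$. If $x<-L$, both
$K_{Uh}(x,\cdot)$ and $K(x,\cdot)$ are carried by $[L-1,\infty)$. For $y$ in this
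half-line, $K_h(y,\cdot)$ and $K(y,\cdot)$ are within $C\delta^\eta$ of $\mu$, by
\eqref{eq:onestep} and \eqref{eq:forget}. So both two-step measures are within
$C\delta^\eta$ of $\mu$. If $x\ge-L$, two applications of \eqref{eq:onestep} give
\[
 \|K_{Uh}K_h(x,\cdot)-K^2(x,\cdot)\|_1\le C\delta^\eta+2K(x,(-\infty,-L)).
\]
Here $K(x,(-\infty,-L))$ vanishes for $x\le L$, and is at most
$\mu((-\infty,-L))+C/L\le C\delta^\eta$ for $x>L$. Thus the two-step measures are
within $C\delta^\eta$ of each other for all $x$. Integrating $h$ against their
difference and using \eqref{eq:exact} completes the proof.
\end{proof}

\begin{lemma}\label{lem:expand}
Fix $\rho'$ with $\max(\kappa,\rho^{1+\eta})<\rho'<\rho$. Let $\osc h\le1$, and
let $u_k$ be as in \eqref{eq:crude}. There is $\varphi(h)\in\cE$ such that
\[
 \|u_k-(-K)^k\varphi(h)\|\le C(\rho')^k,\qquad
 \|\varphi(h)-\Pi h\|\le C(\osc h)^{1+\eta}.
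\]
\end{lemma}

\begin{proof}
Put $\delta_k=\osc u_k$ and $r_k=u_{k+2}-K^2u_k$, so that
$\|r_k\|\le C\delta_k^{1+\eta}$. By Lemma~\ref{lem:spec}, the seminorm
$N(v)=\sup_{n\ge0}\rho^{-n}\osc K^nv$ satisfies $\osc v\le N(v)\le C\osc v$. Also
$N(K^2v)\le\rho^2N(v)$. Hence
\[
 N(u_{k+2})\le\rho^2\bigl(1+C\delta_k^\eta\bigr)N(u_k).
\]
By \eqref{eq:crude}, $\sum_k\delta_k^\eta\le C$. It follows that
\[
 \delta_k\le C\rho^k\delta_0,\qquad \|r_k\|\le C\rho^{(1+\eta)k}\delta_0^{1+\eta}.
\]

Write $u_k=\nu(u_k)+\Pi u_k+v_k$. Since $\nu(u_{k+2})-\nu(u_k)=\nu(r_k)$ and
$\nu(u_k)\to0$, we have $|\nu(u_k)|\le C\rho^{(1+\eta)k}$. Iterating
$u_{k+2}=K^2u_k+r_k$ and using \eqref{eq:spec}, we get
\[
 \|v_k\|\le C\kappa^k+C\sum_{j<k}\kappa^{k-j}\rho^{(1+\eta)j}\le C(\rho')^k .
\]
Finally,
\[
 \|\rho^{-k-2}\Pi u_{k+2}-\rho^{-k}\Pi u_k\|=\rho^{-k-2}\|\Pi r_k\|
 \le C\rho^{\eta k}\delta_0^{1+\eta}.
\]
So $\rho^{-k}\Pi u_k$ converges to some $\varphi(h)\in\cE$ along even $k$, and to
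some $\tilde\varphi\in\cE$ along odd $k$, with error at most
$C\rho^{\eta k}\delta_0^{1+\eta}$. Taking $k=0$ gives the second assertion. By
Lemma~\ref{lem:linear}, $u_{k+1}(x)=-Ku_k(x)+o(\rho^k)$ for each $x$, whence
$\rho\tilde\varphi=-K\varphi(h)$. Thus $(-K)^k\varphi(h)$ equals
$\rho^k\varphi(h)$ for even $k$ and $\rho^k\tilde\varphi$ for odd $k$, and the
first assertion follows.
\end{proof}

It remains to put the Lemmas together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F\in\cD$. By Lemma~\ref{lem:tails}(b) with $\widetilde F=F_*$, the function
$h_{T^4F}$ is bounded. If $F$ is a fixed point, then $h_F$ is bounded and
$Uh_F=h_F$. By Lemma~\ref{lem:doeblin}(b) it is a constant $b$, and $Ub=-b$
forces $b=0$. So $F_*$ is the only fixed point. The assertions about $\rho$ and
$\cE$ are in Lemma~\ref{lem:spec}.

For general $F$, put $\gamma=\gamma(h_{T^4F})$ and $u_k=h_{T^kF}-(-1)^k\gamma$. By
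\eqref{eq:crude} there is an even $n\ge4$ with $\osc u_n\le1$.
Lemma~\ref{lem:expand} gives \eqref{eq:main} with
$\varphi=\rho^{-n}\varphi(u_n)$. Hence $\|u_k\|\le C\rho^k$ for $k\ge4$, with $C$
depending on $F$. Since $X+(-1)^k\gamma+u_k(X)$ has complementary cdf $T^kF$, we
obtain \eqref{eq:sandwich}. As $f$ is bounded, $\Delta_k=O(\rho^k)$.

For $k\ge1$, $T^kF$ is continuous, so $T^kF(x+h_{T^kF}(x))=F_*(x)$. Thus, for
fixed $x$,
\[
 \Delta_k\ge|F_*(x)-F_*(x+u_k(x))|=(f(x)+o(1))\,|u_k(x)| .
\]
If $\varphi\ne0$, then $K\varphi\ne0$ as well. Choosing $x$ with
$\varphi(x)\ne0$ for even $k$, and with $K\varphi(x)\ne0$ for odd $k$, we get
$\Delta_k=\Theta(\rho^k)$.

To see that this case occurs, take a nonzero $v\in\cE$, and let $F$ be the
complementary cdf of $X+\epsilon v(X)$. Then $h_{T^kF}=U^k(\epsilon v)$ for
$k\ge1$. By Lemma~\ref{lem:expand}, $\varphi=\epsilon v+O(\epsilon^{1+\eta})$,
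which is nonzero for small $\epsilon>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mono}}

In this section $q\ge1$, so that $\lambda$ is log-concave. The first two Lemmas
adapt classical Perron--Frobenius and sign-change arguments for such kernels
(see \cite{Kar}). We use Chebyshev's covariance inequality in the following
form. If $v,\psi$ are bounded, nondecreasing and not constant, and
$\nu(\psi)=0$, then
\begin{equation}\label{eq:cheb}
 \ip{v}{\psi}=\frac12\iint(v(x)-v(y))(\psi(x)-\psi(y))\,\nu(\rd x)\,\nu(\rd y)>0 .
\end{equation}
The inequality is strict because $\nu$ charges every half-line.

\begin{lemma}\label{lem:simple}
The space $\cE$ is spanned by a nondecreasing function $\psi$, and
$K\psi=-\rho\psi$.
\end{lemma}

\begin{proof}
Let $\cC$ be the cone of bounded continuous nondecreasing functions. For
$v\in\cC$, the function $Kv$ is continuously differentiable, with
\[
 (Kv)'(x)=
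 \begin{cases}
 \dfrac{f(-x)}{F_*(-x)}\bigl(v(-x)-Kv(x)\bigr)&\text{if }q=1,\\[3mm]
 \operatorname{Cov}\Bigl(v(Y),\dfrac{q-1}{x+Y}\Bigr)&\text{if }q>1,
 \end{cases}
\]
where $Y$ has law $K(x,\cdot)$. In the second case we used that $\lambda$ is
locally absolutely continuous, with $\lambda'(z)=(q-1)\lambda(z)/z$ for $z>0$,
and that $f$ decays rapidly. In both cases $-Kv\in\cC$. If $v$ is not constant,
then $(-Kv)'(x)>0$ for all large $x$.

By \eqref{eq:spec}, $\Pi v$ is the uniform limit of $\rho^{-2n}(K^{2n}v-\nu(v))$.
So $\Pi$ maps $\cC$ into $\cE_+=\cE\cap\cC$. Since $\cC-\cC$ is dense in
$L^2(\nu)$ and $\cE$ is finite-dimensional, $\cE=\cE_+-\cE_+$. Each nonzero
$v\in\cE_+$ equals $\rho^{-2}(-K)^2v$, so it is continuously differentiable, with
$v'(x)>0$ for all large $x$. Fix a nonzero $\psi\in\cE_+$.

Let $\varphi\in\cE$. It is continuously differentiable and of bounded variation,
so the functions $\varphi^\pm(x)=\int_{-\infty}^x(\varphi')_\pm$ belong to $\cC$.
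The derivatives of $K^2\varphi^+$ and $K^2\varphi^-$ are nonnegative, and their
difference is $\rho^2\varphi'$. Hence $K^2\varphi^\pm-\rho^2\varphi^\pm$ is
nondecreasing. It is orthogonal to $\psi$ by the symmetry of $K$, so it is
constant by \eqref{eq:cheb}. Thus $\varphi^\pm-\nu(\varphi^\pm)\in\cE_+$. The
derivatives of these two functions are never both positive, so one of the
functions is zero, and $\varphi$ is monotone.

By \eqref{eq:cheb}, no nonzero element of $\cE$ is then orthogonal to $\psi$, so
$\psi$ spans $\cE$. As $K$ preserves $\cE$, we have $K\psi=\pm\rho\psi$, and
$-K\psi\in\cC$ determines the sign.
\end{proof}

The nonlinear map also preserves monotonicity, and it cannot flatten a monotone
shift function faster than exponentially. For $L\ge1$, write
$\omega_L(h)=|h(L+3)-h(-L)|$.

\begin{lemma}\label{lem:sign}
Let $F\in\cD$, and suppose that $h=h_F$ is monotone and not constant. Then $Uh$
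is monotone in the same direction and not constant. If also $\|h\|\le1/2$, then
$\omega_L(Uh)\ge c_L\,\omega_L(h)$, where $c_L>0$ does not depend on $F$.
\end{lemma}

\begin{proof}
Let $\varsigma=1$ if $h$ is nondecreasing and $\varsigma=-1$ otherwise. Fix
$x<x'$, and put
\[
 b=Uh(x),\qquad H(t)=F(t-b)-F_*(t),
\]
\[
 D(z)=IF(z+b)-G(z)=\int\lambda(z+t)H(t)\rd t .
\]
By \eqref{eq:U}, $D(x)=0$ and
\begin{equation}\label{eq:D}
 IF(x'+Uh(x'))-IF(x'+b)=-D(x').
\end{equation}
The nondecreasing map $y\mapsto y+h(y)+b$ sends $X$ to a variable with
complementary cdf $F(\cdot-b)$. Let
$y_0=\inf\{y:\varsigma(h(y)+b)>0\}\in[-\infty,\infty]$. On $(y_0,\infty)$ the map
moves points in the direction $\varsigma$, by an amount locally bounded away from
zero. On $(-\infty,y_0)$ it moves them weakly in the opposite direction.
Therefore $\varsigma H>0$ on $(y_0,\infty)$ and $\varsigma H\le0$ on
$(-\infty,y_0)$. Since $D(x)=0$, we must have $y_0>-x$.

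The ratio $\lambda(x'+t)/\lambda(x+t)$ is nonincreasing in $t>-x$. Let $r$ be its
value at $y_0$, or its limit $1$ if $y_0=\infty$. Then
$\lambda(x'+t)-r\lambda(x+t)$ is nonnegative for $t<y_0$ and nonpositive for
$t>y_0$. So the first integrand below is nonnegative, and
\begin{equation}\label{eq:signchange}
\begin{split}
 -\varsigma D(x')&=\int\bigl(\lambda(x'+t)-r\lambda(x+t)\bigr)\bigl(-\varsigma H(t)\bigr)\rd t\\
 &\ge\int_{-x'}^{-x}\lambda(x'+t)\,|H(t)|\rd t .
\end{split}
\end{equation}
With \eqref{eq:D}, this gives $\varsigma(Uh(x')-Uh(x))\ge0$. If $Uh$ were
constant, then $H$ would not depend on $x$, and \eqref{eq:D} and
\eqref{eq:signchange} would give $H=0$ almost everywhere. Then $F$ would be a
translate of $F_*$, and $h$ would be constant.

Now suppose $\|h\|\le1/2$, and take $x=-L$ and $x'=L+3$. The measure
$K_h(-L,\cdot)$ is carried by $[0,\infty)$, and by Lemma~\ref{lem:doeblin}(a) it
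gives mass at least $c_{L,2}$ to $[L+3,L+4]$. By \eqref{eq:exact},
\[
 -\varsigma(h(-L)+b)=\int\varsigma\bigl(h(y)-h(-L)\bigr)K_h(-L,\rd y)\ge\epsilon,
\]
where $\epsilon=c_{L,2}\,\omega_L(h)\le1$. So the nondecreasing map above moves
every $y\le-L$ by at least $\epsilon$ in the direction $-\varsigma$. Hence
$|H(t)|\ge\epsilon\min_{[-L-3,-L]}f$ for $t\in[-L-2,-L-1]$. For these $t$ we have
$\lambda(x'+t)\ge1$, so \eqref{eq:signchange} gives
$|D(x')|\ge\epsilon\min_{[-L-3,-L]}f$. Since $\lambda$ is nondecreasing and
$h\le1$, the function $IF$ is Lipschitz on $(-\infty,L+4]$ with constant
$G'(L+5)$. The last assertion now follows from \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
The first assertion is Lemma~\ref{lem:simple}. A point mass at $x_0$ has
$h_F(x)=x_0-x$. Suppose that $h_F$ is monotone and not constant, and put
$u_k=h_{T^kF}-(-1)^k\gamma$ and $\delta_k=\osc u_k$. Each $u_k$ is the shift
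function of a translate of $T^kF$. By Lemma~\ref{lem:sign}, it is monotone and
not constant. Choose $n$ such that $\|u_k\|\le1/2$ for $k\ge n$, and then $L$ such
that $\omega_L(u_n)>0$. By the same Lemma,
\begin{equation}\label{eq:lower}
 \delta_k\ge\omega_L(u_k)\ge c_L^{\,k-n}\omega_L(u_n)\qquad\text{for }k\ge n .
\end{equation}

Assume that $\beta=0$. Then $\|u_k\|=o(\rho^k)$, so $\varphi(u_k)=0$ for all
$k\ge n$, and Lemma~\ref{lem:expand} gives $\|\Pi u_k\|\le C\delta_k^{1+\eta}$.
The functions $v_k=u_k/\delta_k$ are monotone, bounded by $1$, and satisfy
$\ip{v_k}{\psi}\to0$. By Helly's theorem every subsequence has a further
subsequence that converges pointwise, and by \eqref{eq:cheb} the limit is a
constant. Along it, $K^2v_k$ converges pointwise to the same constant, and the
convergence is uniform because $K^2$ is compact. Hence $\osc K^2v_k\to0$. By
Lemma~\ref{lem:linear}, $\delta_{k+2}/\delta_k\to0$, which contradicts
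\eqref{eq:lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

Let $q=1$, so that $G'(x)=F_*(-x)$. Put $W(s)=\int_s^\infty P=\E(S-s)_+$. The
derivative of $W(G(x))$ is $-F_*(x)F_*(-x)$, an even function. Since $W(0)=d$
and $W(\infty)=0$, we get
\begin{equation}\label{eq:PW}
 W(G(x))+W(G(-x))=d .
\end{equation}
This conservation law is the one used by Parisi and W\"astlund \cite{PW} for
matching and the TSP.

\begin{lemma}\label{lem:half}
We have $\rho\le1/2$, with equality if and only if $d=1$. For $d=1$, the function
$1/3-F_*$ belongs to $\cE$.
\end{lemma}

\begin{proof}
The function $v=-W\circ G$ is bounded and increasing. Put $\tau=G(-x)$. By
\eqref{eq:PW}, $v(x)=W(\tau)-d$, and integration by parts gives
\[
 Kv(x)=-\E[W(S)\mid S>\tau]=-W(\tau)+\frac1{P(\tau)}\int_\tau^\infty P^2 .
\]
Therefore
\begin{equation}\label{eq:half}
 \frac{\rd}{\rd\tau}\Bigl(Kv+\frac v2\Bigr)
 =\frac{g(\tau)}{P(\tau)^2}\int_\tau^\infty P^2-\frac{P(\tau)}2 .
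\end{equation}
The ratio $P(s)/g(s)=\sum_{i<d}\frac{(d-1)!}{i!}s^{i-d+1}$ is constant for $d=1$
and strictly decreasing for $d\ge2$. So
\[
 \int_\tau^\infty P^2\le\frac{P(\tau)}{g(\tau)}\int_\tau^\infty Pg
 =\frac{P(\tau)^3}{2g(\tau)},
\]
with equality exactly when $d=1$. As $\tau$ decreases with $x$,
\eqref{eq:half} shows that $Kv+v/2$ is constant for $d=1$ and increasing in $x$
for $d\ge2$. Now
\[
 \ip{Kv+v/2}{\psi}=(1/2-\rho)\ip{v}{\psi},
\]
and the first assertion follows from \eqref{eq:cheb}.

For $d=1$ we have also shown that $v-\nu(v)\in\cE$. In this case $W=P$, so
$v=-F_*$, and \eqref{eq:PW} reads $F_*(-x)=1-F_*(x)$. Thus $\nu$ has density
$2(1-F_*)f$, and $\nu(F_*)=\int_0^12u(1-u)\rd u=1/3$.
\end{proof}

For large $d$, the two variables defining the maximal correlation are almost
independent, and $\rho$ is determined by a rare event. In the next proof, implied
constants do not depend on $d$. Put $g_0=g(d/2)$. Stirling's formula gives
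\begin{equation}\label{eq:g0}
 g_0\sim\sqrt{\frac2{\pi d}}\,\Bigl(\frac e4\Bigr)^{d/2}.
\end{equation}

\begin{lemma}\label{lem:large}
As $d\to\infty$, $\rho\sim2g_0$.
\end{lemma}

\begin{proof}
We use the variables $s=G(x)$ and $t=G(y)$. Define a decreasing function
$\sigma$ by $W(s)+W(\sigma(s))=d$, and let $V(s)=\E(s-S)_+$, so that
$W(s)=d-s+V(s)$. By \eqref{eq:PW}, the half-plane $x+y\le0$ becomes
\[
 R=\{(s,t):t\le\sigma(s)\}=\{(s,t):s+t\le d+V(s)+V(t)\}.
\]
The density of $\nu$ becomes proportional to $mg$, where $m(s)=P(\sigma(s))$. By
Lemma~\ref{lem:simple}, $-\rho$ is the bottom of the spectrum of $K$ in
$L^2(\nu)$. Hence
\begin{equation}\label{eq:rayleigh}
 \rho=\sup_v\frac{\E[v(S)v(S');(S,S')\in R]-(\E v(S))^2}{\E[v(S)^2m(S)]},
\end{equation}
the supremum being over bounded $v$ that are not almost everywhere zero.

By the Chernoff bound, $\Pr(S\le0.95d)$ and $V(0.95d)$ tend to $0$. For large
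$d$ it follows that $W(0.1d)+W(0.95d)=0.95d+o(1)<d$, so
$\sigma(0.1d)\le0.95d$. In particular
\begin{equation}\label{eq:m}
 m(s)=1-o(1)\qquad\text{uniformly in }s\ge0.1d .
\end{equation}
The function $\log g$ is concave, with slope $1-2/d$ at $d/2$, and
$g(d/2+z)/g_0\to e^z$ locally uniformly in $z$.

For the lower bound, fix $n\ge1$, and let $v_0=g^{-1/2}$ on $[d/2-n,d/2+n]$ and
$v_0=0$ elsewhere. Then $\E v_0(S)^2=2n$, and $b=\E v_0(S)$ is $O(g_0^{1/2})$.
Take $v=v_0-b$ in \eqref{eq:rayleigh}. The denominator is at most $2n$. The
numerator is at least
\[
 \E[v_0(S)v_0(S');S+S'\le d]-2b\,\E[v_0(S)(1-m(S))].
\]
The second term is $o(g_0)$ by \eqref{eq:m}. The first term, divided by $g_0$,
tends to
\[
 \int_0^{2n}(2n-z)e^{-z/2}\rd z\ge4n-4 .
\]
So $\liminf\rho/g_0\ge2-2/n$ for every $n$.

For the upper bound, \eqref{eq:rayleigh} shows that $\rho$ is at most the norm on
$L^2(\rd s)$ of the symmetric kernel
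\[
 Q(s,t)=\Bigl(\frac{g(s)g(t)}{m(s)m(t)}\Bigr)^{1/2}\mathbf 1_R(s,t).
\]
Write $Q=Q_1+Q_2$, where $Q_1$ is the restriction of $Q$ to
$\min(s,t)\ge0.1d$. Where $Q_1\ne0$ we have $s,t\le0.95d$, and so
$s+t\le d+o(1)$. By \eqref{eq:m} and the concavity of $\log g$,
\[
 Q_1(s,t)\le(1+o(1))\,g_0\,e^{(1/2-1/d)(s+t-d)}.
\]
Thus $\int Q_1(s,t)\rd t\le(2+o(1))g_0$ uniformly in $s$, and by the Schur test
$Q_1$ has norm at most $(2+o(1))g_0$.

To bound $Q_2$, note that $W\le dP$, as one sees by integrating the $d$ terms of
$P$ separately. Hence
\[
 d\,m(s)\ge W(\sigma(s))=\int_0^sP\ge1-e^{-s}\ge\frac s{1+s}.
\]
For $d\ge2$ this gives $\int_0^\infty g/m\le d(1+\E[1/S])\le2d$, and
\[
 \int_0^{0.1d}\frac gm\le d\int_0^{0.1d}\frac{s^{d-1}+s^{d-2}}{(d-1)!}\rd s
 \le11d\Bigl(\frac e{10}\Bigr)^d .
\]
The squared Hilbert--Schmidt norm of $Q_2$ is at most twice the product of these
two integrals. So $Q_2$ has norm $O(d(e/10)^{d/2})$, which is $o(g_0)$ by
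\eqref{eq:g0}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The assertions for fixed $d$ follow from Lemmas~\ref{lem:simple} and
\ref{lem:half}. The asymptotic formula follows from Lemma~\ref{lem:large} and
\eqref{eq:g0}.
\end{proof}

\end{document}
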